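# Accuracy of Blind Separation Based on Order Statistics: Limit Distribution and Choice of the Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pham's method separates an instantaneous mixture by minimizing an entropy criterion computed from $L$ order statistics of each output. We ask how accurate it is and which order statistics should be used. We consider $n$ independent observations of sources having smooth densities with exponential tails. For grids of ranks obeying explicit spacing conditions (regular grids) and giving a positive definite Hessian, we obtain the exact rate and the limit distribution of the minimizer near the true solution. The limit is of Chernoff type, and on such grids the rate is never better than $n^{-4/9}$. This rate is attained, by the global minimizer, when the ranks are the perfect cubes and their mirror images, the most extreme being removed. We also show that any continuous scale invariant criterion of the same form, built on $L\le\sqrt n/\ln^6n$ order statistics placed anywhere, has an error exceeding $(nL)^{-1/3}/\ln^2n$ and so is not root-$n$ consistent.

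**Index Terms**

Separation of sources. Order statistics. Entropy. Cube root asymptotics. Rate of convergence. Broken sample.

## I. INTRODUCTION

In the blind separation problem, one observes $\mathbf X(t)=\mathbf{AS}(t)$, $t=1,\dots,n$, where $\mathbf A$ is an unknown invertible matrix and the $K\ge2$ components of $\mathbf S(t)$ are independent. One looks for a matrix $\mathbf B$ such that $\mathbf{BX}$ recovers the sources. Mutual information is a natural criterion for this purpose [5], and Pham [12] proposed to compute it from the order statistics of the outputs at a few fixed ranks. He established the local contrast property and left the ranks to the user. In his simulations, adding order statistics beyond a very small number brought no gain and sometimes did harm.

Later work has dealt with the range [14], with overlapping spacings [11] and with Wasserstein criteria using all the order statistics [6], [10]. Root-$n$ consistent and efficient separation is possible by estimating the score functions [3]. For the estimator of [12], however, we know of no rate of convergence or limit distribution.

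In this paper we obtain both, for smooth densities with exponential tails and for a class of grids which we call regular. For a fixed grid the rate is $n^{-1/3}$. This is to be expected from the work of Chernoff [4] and of Kim and Pollard [9] on the mode and the least median of squares. One might hope to reach $n^{-1/2}$ by refining the grid, as the criterion then tends to the mutual information. We show that on regular grids the improvement stops at $n^{-4/9}$, with about $n^{1/3}$ order statistics, and we find how these should be placed. The theory of [9] and its extension [13] to criteria varying with $n$ concern sample averages. They do not cover this situation, in which a quadratic fluctuation is as large as the linear one.

We also prove a lower bound which needs no regularity of the grid and does not depend on how the order statistics are combined. It rests on a second moment calculation for broken samples, due to Bai and Hsing [2] (see also [7]).

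All proofs are collected in the appendix. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\bar u=\min(u,1-u)$, $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ when also $b\lesssim a$.

## II. THE CRITERION AND THE ASSUMPTIONS

A *grid* is a set of ranks $1\le n_1<\dots<n_L\le n$, which may depend on $n$. Put
$$u_l=\frac{n_l}{n+1},\qquad p_l=u_l-u_{l-1},\qquad q=u_L-u_1,\qquad w_l=p_l/q .$$
Let $Y(k:n)$ be the $k$-th smallest of $Y(1),\dots,Y(n)$. Up to a constant, the criterion of [12] is
$$\hat C(\mathbf B)=\sum_{i=1}^K\sum_{l=2}^L w_l\ln\big[(\mathbf{BX})_i(n_l:n)-(\mathbf{BX})_i(n_{l-1}:n)\big]-\ln|\det\mathbf B|. \tag{2.1}$$
It is unchanged when a row of $\mathbf B$ is multiplied by a positive number. Near the solution we may therefore write $\mathbf{BA}=\mathbf I+\Theta$, where $\Theta$ has zero diagonal, and regard $\hat C$ as a function of $\Theta$. The entries of $\Theta$ measure the contamination of each output by the other sources.

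Throughout the paper the $\mathbf S(t)$ are independent and identically distributed. The sources are centered, with variances $\sigma_i^2$. Each has a positive density $f$ of class $C^3$ and a distribution function $F$ such that, for some constant $C$,
$$|f'|+|f''|+|f'''|\le Cf,\qquad \min(F,1-F)\le Cf . \tag{2.2}$$
Examples are the logistic and hyperbolic secant densities and all their finite location-scale mixtures. Gaussian tails and bounded supports are excluded.

For the $i$-th source, write $Q=F^{-1}$ and $\psi=-f'/f$, and put
$$x_l=Q(u_l),\qquad g_l=x_l-x_{l-1},\qquad a_l=w_l/g_l,\qquad a_1=a_{L+1}=0.$$
Thus $a_l$ is the height of the $l$-th cell of the theoretical histogram defined by the grid. Define
$$\omega_i=\sum_{l=2}^Lw_l\frac{\psi(x_l)-\psi(x_{l-1})}{g_l},\qquad
V_i=\sum_{l=1}^L\frac{(a_l-a_{l+1})^2}{f(x_l)}+\frac{2}{nq^2}\sum_{l=2}^L\frac1{g_l}. \tag{2.3}$$
The $\omega_i$ are the Hessian coefficients found in [12]. The $V_i$ will govern the error, through
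$$V=\sum_{i=1}^KV_i,\qquad r=(V/n)^{1/3}.$$

Let $\gamma_l=\ln[u_l/(1-u_l)]-\ln[u_{l-1}/(1-u_{l-1})]$, which is comparable to $g_l$. A sequence of grids is *regular* if there is $\eta\in(0,1]$ such that, for large $n$ and all $l$,
$$q\ge\eta,\qquad \bar u_l\ge\eta n^{-2/5},\qquad n^{\eta}\big[r+n^{-2/5}+(n\bar u_l)^{-1/2}\big]\le\gamma_l\le1/\eta . \tag{2.4}$$
The main requirement is that each cell be wider than $r$, than $n^{-2/5}$, and than the sampling fluctuation of its end points. Fixed levels in $(0,1)$ give a regular sequence.

The sequence is *dense* if $u_1\to0$, $u_L\to1$ and $\max_l p_l\to0$. It is *symmetric* if $n_l+n_{L+1-l}=n+1$, in which case (2.1) is also unchanged by reversing the sign of a row.

## III. THE LIMIT DISTRIBUTION

Let $W_i$ be the vector of the sources other than the $i$-th. Let $\mathcal B_1,\dots,\mathcal B_K$ be independent centered continuous Gaussian processes on $\mathbb R^{K-1}$ such that
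$$\mathcal B_i(0)=0,\qquad \mathrm E[\mathcal B_i(\tau)-\mathcal B_i(\tau')]^2=\mathrm E|(\tau-\tau')^{\mathrm T}W_i| .$$
For $K=2$ they are multiples of two-sided Brownian motions. For a matrix $\boldsymbol\tau$ with zero diagonal, $\tau_i$ denotes its $i$-th row with the diagonal entry removed.

*Proposition 1:* Assume (2.2) and let the grids be regular. Suppose that $V_i/V\to\lambda_i$ and $\omega_i\to\omega_i^*$, where
$$\omega_i^*>0,\qquad \omega_i^*\omega_j^*\sigma_i^2\sigma_j^2>1\quad(i\ne j). \tag{3.1}$$
Then there is $\delta>0$ such that any minimizer $\hat\Theta$ of $\hat C$ over $|\Theta|\le\delta$ has the following property: $\hat\Theta/r$ converges in distribution to the minimizer of
$$Z(\boldsymbol\tau)=\frac12\sum_{i\ne j}\big(\omega_i^*\sigma_j^2\tau_{ij}^2+\tau_{ij}\tau_{ji}\big)+\sum_{i=1}^K\sqrt{\lambda_i}\,\mathcal B_i(\tau_i).$$
This minimizer is almost surely unique and nonzero.

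If the grids are dense, then $\omega_i\to\mathrm E\psi_i^2(S_i)$ and (3.1) holds automatically. If they are dense and symmetric, the conclusion holds for any global minimizer of $\hat C$, after reordering and rescaling its rows.

Condition (3.1) says that the limiting Hessian is positive definite. The convergence of $V_i/V$ and $\omega_i$ always holds along subsequences. Hence the error has exact order $r$ whenever the Hessian stays uniformly positive definite.

Formula (2.3) can be understood as follows. When $\Theta$ moves, some observations cross from one cell to the next. Each crossing changes the criterion by about $1/n$ times the jump of the logarithm of the *empirical* histogram at that point. These changes add up like a random walk. The first term of $V_i$ comes from the jumps of the theoretical histogram, and it is large for coarse grids. The second comes from the sampling noise in the heights, and it is large for fine grids.

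## IV. THE CHOICE OF THE ORDER STATISTICS

The two terms of $V_i$ cannot both be made very small. Define the *cubic grid* as the set of ranks
$$k^3\quad\text{and}\quad n+1-k^3,\qquad n^{1/5}\le k\le(n/2)^{1/3}-1 .$$

*Proposition 2:* Assume (2.2).

(a) For every regular sequence of grids, $r\gtrsim n^{-4/9}$.

(b) The cubic grids are regular, dense and symmetric, and give $r\asymp n^{-4/9}$.

(c) Let $n_l$ be the integer nearest to $l(n+1)/(L+1)$, with $L\to\infty$ and $L\le n^{2/5-\varepsilon}$ for some $\varepsilon>0$. These grids are regular and dense, and
$$r\asymp\Big(\frac{\ln L}{nL}\Big)^{1/3}+\Big(\frac Ln\Big)^{2/3}.$$

(d) For each $i$, the infimum of $\liminf n^{1/3}V_i$ over all dense regular sequences is
$$\frac3{2^{1/3}}\int\big(f_i'^2/f_i\big)^{2/3}dx .$$

Thus, in the setting of Proposition 1, the method always has zero asymptotic efficiency. At best, it obtains from $n$ observations the order of accuracy that a root-$n$ method obtains from $n^{8/9}$.

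Among the equally spaced grids of (c), the best choice is $L\asymp(n\ln n)^{1/3}$, which gives $r\asymp n^{-4/9}(\ln n)^{2/9}$. Beyond that point, more order statistics make the error larger. This agrees qualitatively with the experience reported in [12], although the sources simulated there do not satisfy (2.2).

When all the sources have the same density, $Z$ is the same for all dense regular grids, so (d) identifies the best asymptotic scale of the error. The proof shows that it is approached with cell widths close to $(4f/nf'^2)^{1/3}$. The balance is similar to the one met in designing variable cell histograms [8].

## V. A BOUND FOR ARBITRARY GRIDS AND CRITERIA

One may ask whether an irregular grid, or another function of the same order statistics, could do much better. Let $\mathbf E_{12}$ be the matrix whose only nonzero entry is a one in position $(1,2)$.

*Proposition 3:* Assume (2.2). Let the ranks be arbitrary, with $L\le\sqrt n/\ln^6n$, and put $\beta=(nL)^{-1/3}/\ln^2n$.

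(a) Fix $\mu$ and $M$, and consider the family of all the $(\mathbf{BX})_i(n_l:n)$ with $i\le K$, $l\le L$ and $|\mathbf B-\mathbf I|\le M\beta$. The total variation distance between its laws under $\mathbf A=\mathbf I$ and under $\mathbf A=\mathbf I+\mu\beta\mathbf E_{12}$ tends to zero.

(b) Replace the double sum in (2.1) by any continuous $[-\infty,\infty)$-valued function of the $KL$ order statistics, possibly depending on $n$, such that the criterion remains invariant under positive scaling of the rows. Let $\hat e$ be the largest norm of its minimizers over $|\Theta|\le\delta$, where $0<\delta<1$ is fixed. Then $\hat e/\beta\to\infty$ in probability.

Since $\beta\ge n^{-1/2}$, none of these criteria is root-$n$ consistent. For $L\lesssim n^{1/3}$, none improves on $n^{-4/9}$ by more than a logarithmic factor. In that range, Proposition 2(c) shows that the bound is sharp up to such a factor.

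We do not prove that $n^{-4/9}$ is optimal among *all* grids. For irregular grids with more than $n^{1/3}$ points we have only the bound $\beta$, and beyond $\sqrt n/\ln^6n$ points we have no result.

## APPENDIX

### A. Some preliminary estimates

We treat one source at a time and drop its index from $f,F,Q,\psi,\omega,W$. Constants may depend on the source densities and on $\eta$.

By (2.2), the functions $\psi,\psi',\psi''$ are bounded, $f(x+z)\le e^{C|z|}f(x)$ and $f[Q(u)]\asymp\bar u$. Hence the sources have exponential tails, $|Q''(u)|\lesssim\bar u^{-2}$, $|Q'''(u)|\lesssim\bar u^{-3}$ and $g_l\asymp\gamma_l$.

Suppose that $q\ge\eta$ and $\gamma_l\le1/\eta$. Then $f\asymp\bar u_l$ on $[x_{l-1},x_l]$ and $w_l\asymp p_l\asymp\bar u_lg_l$. Put $c_l=(a_l-a_{l+1})/f(x_l)$ and $s_l=(g_l+g_{l+1})/2$. Taylor's formula gives
$$qc_l=\psi(x_l)s_l+O(s_l^2)\quad(1<l<L),\qquad |c_1|\asymp|c_L|\asymp1. \tag{A.1}$$
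For regular grids it follows that
$$\sum_lg_l+\sum_l|c_l|\lesssim\ln n,\qquad L\lesssim n^{2/5}\ln n,\qquad np_l\gtrsim n^{3/10},\qquad V\lesssim1 .$$

*Lemma 1:* For regular grids, $V_i\gtrsim n^{-1/3}$. Hence $n^{-4/9}\lesssim r\lesssim n^{-1/3}$.

*Proof.* Let $a(x)$ equal $a_l$ on $(x_{l-1},x_l]$ and vanish outside $(x_1,x_L]$. Then $a\lesssim f$ everywhere. At the point $x^*=Q[(u_1+u_L)/2]$, which stays bounded, $a$ is bounded below. So there is a fixed $R>|x^*|$ with $a(x^*)-a(-R)\gtrsim1$. Let $N\ge1$ be the number of $x_l$ in $[-R,R]$. The Cauchy–Schwarz inequality, applied to each sum in $V_i$, gives
$$V_i\gtrsim1/N+(N-1)^2/n\gtrsim n^{-1/3}.\qquad∎$$

Call an event *negligible* if its probability decays faster than every power of $n$. Write $\zeta\prec b$, or $\zeta=O_\prec(b)$, if the event $|\zeta|>(\ln n)^Cb$ is negligible for some $C$, uniformly in the indices and parameters involved. Such bounds hold simultaneously on any set of polynomial size. By Markov's inequality they also hold conditionally, outside a negligible event. We use two standard facts.

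**(F1)** Among $N\le n$ independent uniform variables on $[0,1]$, every interval $I$ contains $N|I|+O_\prec(\sqrt{N|I|}+1)$ points, simultaneously in $I$. This follows from Bernstein's inequality and a union bound, and it yields Bahadur's representation [1].

**(F2)** Suppose that at most $n$ variables $\zeta_l\prec b_l$ are independent or 1-dependent, with polynomially bounded second moments. Then $\sum(\zeta_l-\mathrm E\zeta_l)\prec(\sum b_l^2)^{1/2}+n^{-2}$. To see this, truncate, separate even and odd indices, and apply Hoeffding's inequality.

### B. Expansion of the criterion

In this part the grids are regular. Fix a row $i$, write $S=S_i$, and let $Y_t(\theta)=S(t)+\theta^{\mathrm T}W(t)$. Denote by $F_\theta$, $f_\theta$ and $Q_\theta$ its distribution function, density and quantile function. Let $\hat H(\theta)$ be the corresponding inner sum in (2.1), and let $\sigma_\theta^2=\mathrm{var}(\theta^{\mathrm T}W)$.

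The variables $\xi_t(\theta)=F_\theta[Y_t(\theta)]$ form a uniform sample. Let $U_l(\theta)$ be their $n_l$-th order statistic. By (F1), $U_l(\theta)-u_l\prec\sqrt{\bar u_l/n}$. Define
$$\phi_l(v)=w_l\ln[Q(v_l)-Q(v_{l-1})],\qquad\Psi=\sum_{l=2}^L\phi_l,\qquad G(\theta)=\Psi[U(\theta)]-\Psi[U(0)] .$$
Note that $\partial_l\Psi(u)=c_l$. Below, $\delta_0>0$ is a small constant.

*Lemma 2:* For $|\theta|\le\delta_0$, the map $\Lambda_\theta=Q_\theta\circ F$ satisfies $\Lambda_\theta(x)=x+O(|\theta|^2)$ uniformly in $x$. Moreover
$$\hat H(\theta)-\hat H(0)=\tfrac12\omega\sigma_\theta^2+G(\theta)+O(|\theta|^3)+O_\prec(n^{-3/10}|\theta|^2),$$
where the constant in $O(|\theta|^3)$ is not random.

*Proof.* By Taylor's formula, (2.2) and the exponential moments of $W$,
$$F_\theta=F+f\big[-\tfrac12\sigma_\theta^2\psi+O(|\theta|^3)\big],\qquad f_\theta=f\big[1+\tfrac12\sigma_\theta^2(\psi^2-\psi')+O(|\theta|^3)\big].$$
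For $y=\Lambda_\theta(x)$, the first relation gives $x=y-\frac12\sigma_\theta^2\psi(y)+O(|\theta|^3)$. The second then gives
$$\Lambda_\theta'(x)=f(x)/f_\theta(y)=1+\tfrac12\sigma_\theta^2\psi'(x)+O(|\theta|^3).$$
The order statistics of $Y(\theta)$ are the $\Lambda_\theta[Q(U_l(\theta))]$. Therefore
$$\hat H(\theta)=\Psi[U(\theta)]+\tfrac12\sigma_\theta^2\hat\omega+O(|\theta|^3),$$
where $\hat\omega$ is the $w_l$-weighted mean of the averages of $\psi'$ over the cells $[Q(U_{l-1}),Q(U_l)]$. Since $Q(U_l)-x_l\prec n^{-3/10}$ and $\psi'$ is Lipschitz, $\hat\omega-\omega\prec n^{-3/10}$. ∎

*Uniformity in $\theta$.* The order statistics of $Y(\theta)$ are Lipschitz in $\theta$, with constant $\max_t|W(t)|\prec1$. Outside a negligible event, their spacings are $\gtrsim g_l\gtrsim n^{-2/5}$ on a net of mesh $n^{-3}$, and hence everywhere. Then $\hat H$ is $n$-Lipschitz. So the bounds on $\hat H$ obtained below for fixed $\theta$ become uniform by passing to such a net.

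*Windows.* Put $\rho=r+n^{-2/5}$, $\epsilon=\eta/1000$ and
$$h_l=n^{2\epsilon}\bar u_l\big[\rho+(n\bar u_l)^{-1/2}\big],\qquad J_l=[u_l-h_l,u_l+h_l].$$
By (2.4) and Lemma 1,
$$h_{l-1}\asymp h_l\lesssim n^{2\epsilon-\eta}p_l,\qquad \frac{h_l}{nr^2\bar u_l^2}\lesssim n^{2\epsilon}\big(n^{-2/45}+n^{-1/90}\big). \tag{A.2}$$
In particular the windows $J_l$ are disjoint. Write
$$\phi_l=w_l\ln(v_l-v_{l-1})+w_l\chi_l,\qquad \chi_l(v)=\ln\int_0^1Q'[(1-s)v_{l-1}+sv_l]\,ds .$$
On $\prod_l J_l$, the second derivatives of $\chi_l$ are $O(\bar u_l^{-2})$. The first derivatives of $\phi_l$ are $O(1)$ there, and its second derivatives are $O(1/p_l)$.

Let $\mathcal F_i$ be the $\sigma$-field which records, for each $t$, the window or the interval between windows containing $\xi_t(0)$. Let $N_l$ be the number of these points in $J_l$, and put
$$k_l=n_l-\#\{t:\xi_t(0)<u_l-h_l\},\qquad m_l=u_l-h_l+2h_lk_l/N_l .$$
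Outside a negligible event of $\mathcal F_i$,
$$|N_l-2nh_l|\le\sqrt{nh_l}\,\ln n,\qquad|k_l-nh_l|\le\sqrt{n\bar u_l}\,\ln n\qquad\text{for all }l. \tag{A.3}$$
Then $U_l(0)$ is the $k_l$-th smallest point of $J_l$. Also $m_l-u_l\prec\sqrt{\bar u_l/n}$, and (F1) gives $U_l(0)-m_l\prec\sqrt{h_l/n}$.

We shall also use the classical representation $U_l-U_{l-1}=p_l\Gamma_l/\bar\Gamma$ of uniform spacings. Here the $\Gamma_l$ are independent gamma variables with mean $1$ and variance $1/(n_l-n_{l-1})$, and $\bar\Gamma=1+O_\prec(n^{-1/2})$.

*Lemma 3:* For $|\theta|\le\delta_0$, $G(\theta)\prec\rho^2+\rho|\theta|$.

*Proof.* Let $\mathbb F_\theta$ be the empirical distribution function of the $\xi_t(\theta)$. We first show that, for a constant $\kappa_n$ not depending on $\theta$,
$$\Psi[U(\theta)]=\kappa_n-\sum_lc_l[\mathbb F_\theta(u_l)-u_l]+O_\prec(\rho^2). \tag{A.4}$$
This is a statement about a uniform sample, so we may take $\theta=0$. Split
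$$\Psi(v)=\sum_lw_l\ln\frac{v_l-v_{l-1}}{v_L-v_1}+\Big[\ln(v_L-v_1)+\sum_lw_l\chi_l(v)\Big].$$
The first sum has zero gradient at $u$, so the bracket has gradient $(c_l)$ there. At $v=U$, the Taylor remainder of the bracket is $\prec n^{-1}(1+\sum w_l/\bar u_l)\prec1/n$. The first sum equals a constant plus
$$\sum_lw_l\ln\Gamma_l-\ln\sum_lw_l\Gamma_l=\sum_lw_l(\ln\Gamma_l-\Gamma_l+1)+O_\prec(1/n).$$
Each summand on the right is $\prec1/n$. By (F2), their sum is a constant up to $O_\prec(\sqrt L/n)$, and $\sqrt L/n\prec\rho^2$. Thus
$$\Psi(U)=\kappa_n+\sum c_l(U_l-u_l)+O_\prec(\rho^2).$$

Now put $R_l=U_l-u_l+\mathbb F_0(u_l)-u_l$. By (F1), $R_l\prec(n\bar u_l)^{1/4}/n$. Given $\mathcal F_i$, on (A.3), the $R_l$ are independent and
$$\mathrm E(R_l\mid\mathcal F_i)=\Big(k_l-\frac{N_l}2\Big)\Big(\frac{2h_l}{N_l}-\frac1n\Big)+O(1/n)\prec\frac1n\sqrt{\bar u_l/h_l}\le\frac1{n\sqrt\rho}\le\rho^2 .$$
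By the Cauchy–Schwarz inequality, $\sum c_l^2\bar u_l^{1/2}\prec V^{1/2}$. Hence (F2) gives
$$\sum c_lR_l\prec\rho^2+n^{-3/4}V^{1/4}=\rho^2+n^{-1/2}r^{3/4}\le2\rho^2 ,$$
which proves (A.4).

It remains to bound $\sum c_l[\mathbb F_\theta(u_l)-\mathbb F_0(u_l)]$. This is the mean of $n$ independent copies of the centered variable
$$\zeta=\sum_lc_l\big[1\{Y(\theta)\le\Lambda_\theta(x_l)\}-1\{S\le x_l\}\big].$$
Only the indices with $|x_l-S|\le\Delta:=C|\theta|(1+|W|)$ contribute. They are consecutive, and by (A.1) those other than the first and last contribute $O(\Delta)$ in total. Further, $\mathrm P(|x_l-S|\le\Delta)\lesssim|\theta|f(x_l)$. Hence $\mathrm E\zeta^2\lesssim|\theta|^2+V|\theta|$, while $|\zeta|\lesssim\ln n$. By Bernstein's inequality, the mean is
$$\prec|\theta|n^{-1/2}+r^{3/2}|\theta|^{1/2}+1/n\lesssim\rho^2+\rho|\theta|.\qquad∎$$

The next lemma explains the second term of $V_i$. Put $\hat c_l=\partial_l\Psi(m)$ and $\hat V_i=\sum\hat c_l^2f(x_l)$. The coefficients $\hat c_l$ are $\mathcal F_i$-measurable, and they are bounded on (A.3).

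*Lemma 4:* $\hat V_i/V_i\to1$ in probability.

*Proof.* Write $\|z\|^2=\sum z_l^2f(x_l)$ and $U=U(0)$. By the bound on the second derivatives and (A.2),
$$\|\hat c-\nabla\Psi(U)\|^2\prec\sum_l\frac{\bar u_lh_l}{np_l^2}\lesssim n^{2\epsilon-\eta}V_i .$$
Put $\nu_l=(\Gamma_l-\Gamma_{l+1})/q$, with the convention $\Gamma_1=\Gamma_{L+1}=1$. Differentiating the two parts of $\phi_l$ gives
$$\partial_l\Psi(U)=c_l-\nu_l+O_\prec\big[(n\bar u_l)^{-1/2}+(np_l)^{-1}+(np_{l+1})^{-1}\big],$$
where terms involving $p_1$ or $p_{L+1}$ are omitted. The squared norm of the remainder is $\prec L/n+n^{-3/10}V_i$. By Lemma 1, it is therefore $o_P(V_i)$.

Next, $[f(x_{l-1})+f(x_l)]/p_l=2/g_l+O(1)$, so that
$$\mathrm E\|c-\nu\|^2=\|c\|^2+\sum_{l=2}^L\frac{f(x_{l-1})+f(x_l)}{q^2(n+1)p_l}=V_i[1+o(1)] .$$
The terms of $\|c-\nu\|^2$ are 1-dependent, and $\mathrm E\nu_l^4\lesssim(\mathrm E\nu_l^2)^2$. Its variance is thus
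$$\lesssim V_i\max_l(ng_l)^{-1}\lesssim n^{-3/5}V_i=o(V_i^2).\qquad∎$$

Let $\mathcal G_i\in\mathcal F_i$ be the event that (A.3) holds and $\hat V_i\le2V$. Its probability tends to one. The rest of this part is conditional on $\mathcal F_i$, on this event, and concerns $|\theta|\le2n^\epsilon\rho$.

*A conditional law which does not depend on $\theta$.* For $t$ with $\xi_t(0)\in J_l$, put
$$\tilde\xi_t(\theta)=\tilde F_{l,\theta}[Y_t(\theta)],\qquad\tilde F_{l,\theta}(y)=u_l-h_l+\mathrm P\{Y(\theta)\le y,\ F(S)\in J_l\}.$$
Conditionally, these variables are independent and exactly uniform on their windows, and $\tilde\xi_t(0)=\xi_t(0)$. Let $\tilde U_l(\theta)$ be the $k_l$-th smallest of them in $J_l$. *The conditional law of $\tilde U(\theta)$ is then a product law which does not depend on $\theta$.*

The interval $Q(J_l)$ extends on each side of $x_l$ over a length $\asymp h_l/\bar u_l$. Both $\theta^{\mathrm T}W(t)$ and $Y(\theta)(n_l:n)-x_l$ are $\prec n^{-\epsilon}h_l/\bar u_l$. So, outside a negligible event, $Y(\theta)(n_l:n)$ is the $k_l$-th smallest $Y_t(\theta)$ among the observations of the window, and it lies in the middle half of $Q(J_l)$. On that middle half, the exponential tails of $W$ give $|\tilde F_{l,\theta}-F_\theta|\lesssim\exp(-cn^\epsilon)$ for some $c>0$. Consequently
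$$G(\theta)=\Psi[\tilde U(\theta)]-\Psi[\tilde U(0)]+O_\prec(n^{-2}). \tag{A.5}$$

For $t$ in the $l$-th window, define the conditionally centered variable
$$d_t(\theta)=1\{\tilde\xi_t(\theta)\le m_l\}-1\{\xi_t(0)\le m_l\}.$$
By Lemma 2, the first indicator is that of $S(t)+\theta^{\mathrm T}W(t)\le y$, for a threshold $y=Q(m_l)+O(|\theta|^2+n^{-10})$. Integrate first over $S(t)$, and note that $n^{2\epsilon}\rho^2\lesssim n^{-1/4}r$. This gives
$$\mathrm E\{[d_t(\theta)-d_t(\theta')]^2\mid\mathcal F_i\}=\frac{f[Q(m_l)]}{2h_l}\big\{\mathrm E|(\theta-\theta')^{\mathrm T}W|+O(n^{-1/4}r)\big\}. \tag{A.6}$$
Let $D_l(\theta)$ be $1/n$ times the sum of the $d_t(\theta)$ over the $l$-th window, and put
$$M_i(\tau)=-r^{-2}\sum_l\hat c_lD_l(r\tau).$$

*Lemma 5:* For $r|\tau|\le2n^\epsilon\rho$,
$$r^{-2}G(r\tau)=M_i(\tau)+O_\prec\big[n^{-\epsilon}(1+|\tau|)^{1/2}\big].$$

*Proof.* Let $\theta=r\tau$. By (A.6) and Bernstein's inequality, $D_l(\theta)\prec\sqrt{(r+|\theta|)\bar u_l/n}$. Applying (F1) inside the window gives $\tilde U_l(\theta)-m_l\prec\sqrt{h_l/n}$ and
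$$\tilde U_l(\theta)-m_l=-n^{-1}\big[\#\{t\text{ in the window}:\tilde\xi_t(\theta)\le m_l\}-k_l\big]+O_\prec\big[(nh_l)^{1/4}/n\big].$$
Subtract the same relation at $\theta=0$ and use (A.2):
$$e_l:=\tilde U_l(\theta)-\tilde U_l(0)+D_l(\theta)\prec(nh_l)^{1/4}/n\lesssim n^{-\epsilon}\sqrt{r\bar u_l/n}.$$
By the bound on the second derivatives of $\phi_l$,
$$e_l':=\phi_l[\tilde U(\theta)]-\phi_l[\tilde U(0)]-\nabla\phi_l(m)^{\mathrm T}[\tilde U(\theta)-\tilde U(0)]\prec\frac{\sqrt{h_l\bar u_l(r+|\theta|)}}{np_l}.$$
We have the identity
$$\Psi[\tilde U(\theta)]-\Psi[\tilde U(0)]=r^2M_i(\tau)+\sum_l\hat c_le_l+\sum_le_l' .$$
Since $\tilde U(\theta)$ and $\tilde U(0)$ have the same conditional law, every $e_l$ and every $e_l'$ has conditional mean exactly zero. The $e_l$ are independent and the $e_l'$ are 1-dependent.

For the terms $\hat c_le_l$, the squared bounds add up to $O(n^{-2\epsilon}rV/n)$. For the terms $e'_l$, by (A.2), they add up to $O[n^{2\epsilon-\eta}(r+|\theta|)V/n]$. As $V/n=r^3$, the result follows from (F2) and (A.5). ∎

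### C. Proofs of results

**Proof of Proposition 1**

Almost surely no hyperplane contains $K+1$ observations. So for large $n$ all the spacings in (2.1) are positive, $\hat C$ is continuous, and the minimizers exist.

*First localization.* We have $-\ln\det(\mathbf I+\Theta)=\frac12\sum\theta_{ij}\theta_{ji}+O(|\Theta|^3)$. By (3.1), the quadratic part $Z_0$ of $Z$ is positive definite. Take $\delta$ small enough for the cubic terms to be absorbed. By Lemmas 2 and 3, there are $c,C>0$ such that, with probability tending to one,
$$\hat C(\Theta)-\hat C(0)\ge c|\Theta|^2-(\ln n)^C(\rho^2+\rho|\Theta|)\qquad\text{for all }|\Theta|\le\delta .$$
Hence $|\hat\Theta|\le n^\epsilon\rho$ with probability tending to one.

*Tightness.* Given $\mathcal F_i$, on $\mathcal G_i$, the variable $M_i(\tau)$ is a sum over $t$ of independent centered terms bounded by $C/(nr^2)\lesssim n^{-1/9}$. By (A.3) and (A.6),
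$$\mathrm{var}[M_i(\tau)-M_i(\tau')\mid\mathcal F_i]=[1+o(1)]\frac{\hat V_i}V\big\{\mathrm E|(\tau-\tau')^{\mathrm T}W_i|+O(n^{-1/4})\big\}. \tag{A.7}$$
By Rosenthal's inequality, the conditional moment of order $2k$ of this increment is at most $C_k(|\tau-\tau'|+n^{-2/9})^k$.

Let $\bar M_i$ be the multilinear interpolation of $M_i$ from the lattice $n^{-2/9}\mathbb Z^{K-1}$. Its increments have conditional moments of order $2k$ at most $C_k'|\tau-\tau'|^k$. Also $M_i(\tau)-\bar M_i(\tau)\prec n^{-1/9}$, by Bernstein's inequality. Kolmogorov's criterion shows that $\bar M_i$ is tight on compact sets. After rescaling, it also bounds the conditional mean of $\sup_{|\tau|\le R}|\bar M_i|$ by $C\sqrt R$. Summing over dyadic $R$ gives
$$\sup_{r|\tau|\le n^\epsilon\rho}|\bar M_i(\tau)|/(1+|\tau|)=O_P(1).$$

The process $\bar M_i$ has a polynomially bounded Lipschitz constant, so the net argument applies. Lemmas 2 and 5 give, uniformly for $r|\boldsymbol\tau|\le n^\epsilon\rho$,
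$$r^{-2}[\hat C(r\boldsymbol\tau)-\hat C(0)]=Z_0(\boldsymbol\tau)+\sum_i\bar M_i(\tau_i)+o_P(1)(1+|\boldsymbol\tau|^2). \tag{A.8}$$
In particular $\hat\Theta/r=O_P(1)$.

*Finite-dimensional limits.* Any fixed linear combination of values of $M_1,\dots,M_K$ can be written $\sum_t\sum_i\zeta_{it}$, where $\zeta_{it}$ is the contribution of observation $t$ to the $i$-th process. Set $\zeta_{it}=0$ outside $\mathcal G_i$. Condition on the $\sigma$-field $\mathcal F$ generated by all the $\mathcal F_i$. The variables $S_i(t)$ then remain mutually independent.

Let $t$ be in the $l$-th window of row $i$. Unless $|W_i(t)|>(\ln n)^{3/2}$, which is negligible,
$$|\zeta_{it}|\le\frac{C|\hat c_l|}{nr^2}\,1\{|S_i(t)-Q(m_l)|\le r\ln^2n\}.$$
Let $b_{it}$ be the conditional mean of the right-hand side, with $b_{it}=0$ outside the windows and outside $\mathcal G_i$. It is $\mathcal F_i$-measurable, and
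$$\sum_tb_{it}^2\lesssim\sum_l\frac{\hat c_l^2\bar u_l}{nr^3}\cdot\frac{r\bar u_l}{h_l}\ln^4n\lesssim n^{-2\epsilon}\ln^4n\to0 .$$
Up to terms whose expectation decays faster than every power of $n$,
$$|\mathrm E(\zeta_{it}\mid\mathcal F)|\le b_{it},\qquad \mathrm E(|\zeta_{it}\zeta_{jt}|\mid\mathcal F)\le b_{it}b_{jt}\quad(i\ne j).$$

Given $\mathcal F_i$, the variables $\mathrm E(\zeta_{it}\mid\mathcal F)$ are independent and centered. So their sum and the sum of their squares both tend to zero in probability. The sums over $t$ of the cross moments tend to zero by the Cauchy–Schwarz inequality. Finally, $\sum_t\mathrm E(\zeta_{it}^2\mid\mathcal F)$ has variance $O(n^{-2/9})$ given $\mathcal F_i$, and its conditional mean converges by (A.7), polarization and Lemma 4.

Lindeberg's theorem, applied given $\mathcal F$, now shows that the finite-dimensional laws of $(M_1,\dots,M_K)$ converge to those of $(\sqrt{\lambda_1}\mathcal B_1,\dots,\sqrt{\lambda_K}\mathcal B_K)$. So the process (A.8) converges weakly to $Z$ on compact sets.

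*The limiting minimizer.* The process $Z$ tends to infinity at infinity. A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one minimizer [9, Lemma 2.6]. Apply this after minimizing the strictly convex $Z_0$ over the rows for which $\lambda_i=0$. The minimizer of $Z$ is thus unique, and the argmin continuous mapping theorem gives the stated convergence.

Along a coordinate axis in a row with $\lambda_i>0$, $Z$ is a parabola plus a nonzero multiple of a Brownian motion. It therefore takes negative values, and its minimizer is not zero.

*Dense grids.* By bounded convergence, $\omega_i\to\mathrm E\psi_i'(S_i)=\mathrm E\psi_i^2(S_i)$. This exceeds $1/\sigma_i^2$, because $\mathrm E[S_i\psi_i(S_i)]=1$ and the bounded function $\psi_i$ is not linear. So (3.1) holds.

For the global minimizer, normalize the rows $b$ of $\mathbf{BA}$ to unit length. The densities $f_b$ of $b^{\mathrm T}\mathbf S$ are bounded by a constant $\bar f$ and have bounded variances. Hence $\int f_b\ln^2(\bar f/f_b)\lesssim\int f_b^{1/2}\lesssim1$.

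Let $Q_b$ be the quantile function of $b^{\mathrm T}\mathbf S$, and define $U_l(b)$ as before. By (F1), (2.4) and a net on the sphere, $U_l(b)-U_{l-1}(b)=p_l[1+o_P(1)]$ uniformly in $b$ and $l$. Apply Jensen's inequality in each cell, noting that $\ln(\bar fQ_b')\ge0$:
$$\sum_lw_l\ln\frac{\bar f\,[Q_b(U_l)-Q_b(U_{l-1})]}{p_l}\ge[1-o_P(1)]\int_{U_1}^{U_L}\ln(\bar fQ_b')\,du-o_P(1).$$
By the square integrability just noted, the right-hand side is $\ln\bar f+H(b^{\mathrm T}\mathbf S)-o_P(1)$ uniformly in $b$, where $H$ is the entropy. When $b$ is the $i$-th coordinate vector, the left-hand side converges to $\ln\bar f+H(S_i)$. Indeed, $\ln(g_l/p_l)=-\ln f+O(g_l)$ on the $l$-th cell, and $\sum w_lg_l\to0$.

Comparing with $\mathbf B=\mathbf A^{-1}$, we see that the mutual information of the outputs at a global minimizer tends to zero in probability. As $H\ge-\ln\bar f$, this information tends to infinity when $\det(\mathbf{BA})\to0$. It is lower semicontinuous. Since the sources are not Gaussian, it vanishes only at signed permutations [5].

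Hence the normalized matrix $\hat{\mathbf B}\mathbf A$ approaches the set of signed permutations. For symmetric grids these leave $\hat C$ invariant. After reordering and rescaling, the global minimizer is therefore a minimizer over $|\Theta|\le\delta$, with probability tending to one. ∎

**Proof of Proposition 2**

Part (a) is Lemma 1. In the other parts we use (A.1), which needs only $q\ge\eta$ and $\gamma_l\le1/\eta$.

(b) At the ranks $k^3$ and $n+1-k^3$, the adjacent cells have width $\asymp1/k$ and $f(x_l)\asymp k^3/n$. This includes the central cell, which contains $\asymp n^{2/3}$ ranks. The first sum in $V_i$ is $\lesssim n^{-2/5}+\sum k/n\lesssim n^{-1/3}$, and the second is $\asymp\sum k/n\asymp n^{-1/3}$. Thus $r\asymp n^{-4/9}$. Since $n^{1/5}\le k\le n^{1/3}$, condition (2.4) holds for small $\eta$. The grids are clearly dense and symmetric.

(c) Put $k=\min(l,L+1-l)$. Then $g_l\asymp1/k$ and $f(x_l)\asymp k/L$. The second sum in $V_i$ is $\asymp L^2/n$. The first is $\asymp L^{-1}\sum kc_l^2$, which is $\lesssim\ln L/L$ by (A.1). Conversely,
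$$\sum_{2\le l\le L/2}|c_l|\gtrsim\sum_{2\le l\le L/2}|\ln a_{l+1}-\ln a_l|\ge\ln L-C .$$
The Cauchy–Schwarz inequality then gives $\sum kc_l^2\gtrsim\ln L$, and the formula for $r$ follows. The quantities $Lr$, $Ln^{-2/5}$ and $k(n\bar u_l)^{-1/2}\lesssim L/\sqrt n$ are all bounded by a negative power of $n$, which gives (2.4).

(d) For dense grids, $q\to1$ and the cell widths tend to zero uniformly on each interval $[-R,R]$. Using $1/g_l+1/g_{l+1}\ge2/s_l$ and (A.1),
$$q^2V_i\ge\sum_{|x_l|\le R}\Big(z_ls_l^2+\frac2{ns_l}\Big),\qquad 0\le z_l=(f'^2/f)(x_l)+o(1).$$
The inequality of the arithmetic and geometric means gives
$$zs^2+\frac2{ns}\ge3(2n)^{-1/3}z^{2/3}s,$$
with equality when $s^3=4/(nz)$. The resulting sum is a Riemann sum, and letting $R\to\infty$ yields the lower bound.

Conversely, fix $\varepsilon>0$ and let $\ell=[(f'^2/f+\varepsilon f)/4]^{1/3}$. Then $\ell\asymp f^{1/3}$ and $\ln\ell$ is Lipschitz. Choose points with $\int_{x_{l-1}}^{x_l}\ell=n^{-1/3}$, keep those with $\bar u_l\ge n^{-2/5}$, and round the ranks. Uniformly in $l$,
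$$g_l\sim n^{-1/3}/\ell(x_l)\asymp(n\bar u_l)^{-1/3}.$$
As in (b), these grids are dense and regular. The two end terms of $V_i$ are $O(n^{-2/5})$, so (A.1) gives
$$n^{1/3}V_i\to\int\Big(\frac{f'^2}{f\ell}+2\ell^2\Big)dx .$$
As $\varepsilon\to0$, this tends to the stated constant by dominated convergence. ∎

**Proof of Proposition 3**

(a) Put $b=\beta\ln^2n$. Let $\mathcal N$ be the set of $x\in\mathbb R^K$ such that $|F_i(x_i)-u_l|\le b$ for some $i$ and $l$. Write $x=(x_1,x')$, and let $P_0=P_1\otimes P'$ be the law of $\mathbf S$. Then $P_0(\mathcal N)\le2KLb\to0$, and the complement of $\mathcal N$ is a product set $\mathcal R=\mathcal R_1\times\mathcal R'$.

Let the reduced data $\mathcal D$ consist of:

- the observations falling in $\mathcal N$, with their indices;
- for the other observations, the unordered set of their coordinates $X_1(t)$ and, separately, the unordered set of their vectors $X'(t)$.

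*The reduced data determine the family.* Recall that $\beta\ge n^{-1/2}$ and that the source densities are bounded. Under either model, with probability tending to one, the following bounds hold for all $i,l,t$ and all $\mathbf B$ in the ball:
$$|(\mathbf{BX})_i(t)-X_i(t)|\lesssim\beta\ln n,\qquad|F_i[X_i(n_l:n)]-u_l|\lesssim\beta\ln n .$$
An observation in $\mathcal R$ then has $X_i(t)$ at a distance $\gtrsim b$ from each $X_i(n_l:n)$. So $X_i(t)$ and $(\mathbf{BX})_i(t)$ lie strictly on the same side of $(\mathbf{BX})_i(n_l:n)$. Replacing $(\mathbf{BX})_i(t)$ by $X_i(t)$ for all such $t$ therefore leaves these order statistics unchanged.

The modified list is a function of $\mathcal D$. It thus suffices to show that the likelihood ratio of $\mathcal D$ has second moment tending to one under $P_0$.

*The second moment.* For one observation the likelihood ratio is
$$1+\varphi(x)=f_1(x_1-\mu\beta x_2)/f_1(x_1).$$
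By (2.2), $|\varphi|\lesssim\beta|x_2|e^{C\beta|x_2|}$. Also $\int\varphi\,dP_1=0$, and $\int\varphi\,dP'=O(\beta^2)$ uniformly in $x_1$, since $S_2$ is centered. Splitting the integral at $|x_2|=C\ln n$, with $C$ large, gives
$$\varepsilon_n:=\beta^4+\int_{\mathcal N}\varphi^2dP_0\lesssim\beta^4+\beta^2(Lb\ln^2n+1/n)=o(1/n).$$

Put $\alpha=\int_{\mathcal N}(1+\varphi)^2dP_0$. Let $\varsigma_0\ge\varsigma_1\ge\cdots$ be the singular values of the kernel $1+\varphi$ on $\mathcal R_1\times\mathcal R'$, with respect to the restrictions of $P_1$ and $P'$.

If $m$ specified observations fall in $\mathcal R$, their factor in the likelihood ratio of $\mathcal D$ is the average, over the $m!$ pairings, of the products of this kernel. The integral of its square is
$$\frac1{m!}\sum_{\text{permutations}}\ \prod_{\text{cycles }c}\ \sum_j\varsigma_j^{2|c|}.$$
By the cycle index formula, as in [2] and [7], this is the coefficient of $z^m$ in $\prod_j(1-z\varsigma_j^2)^{-1}$. It is therefore at most $\varsigma_0^{2m}\prod_{j\ge1}(1-\varsigma_j^2/\varsigma_0^2)^{-1}$. Summing over the sets of observations falling in $\mathcal R$, the second moment is at most
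$$(\alpha+\varsigma_0^2)^n\prod_{j\ge1}(1-\varsigma_j^2/\varsigma_0^2)^{-1}. \tag{A.9}$$

Decompose the kernel into blocks, according to the constants and their orthogonal complements on $\mathcal R_1$ and $\mathcal R'$. The corner entry is
$$\alpha_0=P_0(\mathcal R)^{-1/2}\int_{\mathcal R}(1+\varphi)\,dP_0\to1,$$
and the opposite block has norm $O(\beta)$. The two remaining blocks have squared norm $O(\varepsilon_n)$. Indeed, the partial integrals of $\varphi$ over the whole space are $O(\beta^2)$, and the omitted parts lie in $\mathcal N$. Hence $\alpha_0^2\le\varsigma_0^2\le\alpha_0^2+O(\varepsilon_n)$.

The kernel differs by $\varphi$ from one of rank one, so $\sum_{j\ge1}\varsigma_j^2=O(\beta^2)$. Finally, since $\int\varphi\,dP_0=0$,
$$\alpha+\alpha_0^2=1+\int_{\mathcal N}\varphi^2dP_0+\Big(\int_{\mathcal N}\varphi\,dP_0\Big)^2\Big/P_0(\mathcal R)=1+O(\varepsilon_n).$$
Thus (A.9) tends to one, which proves (a).

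(b) As a function of $\Theta$, the criterion depends on $\mathbf A$ only through an additive constant. So the law of $\hat e$ does not depend on $\mathbf A$. Fix $C>0$ and an integer $J$, and let $\mathbf A_k=\mathbf I+3kC\beta\mathbf E_{12}$ for $0\le k<J$.

Minimize the criterion over the matrices $\mathbf B$ with unit diagonal and $|\mathbf B-\mathbf I|\le M\beta$. Let $\mathcal E_k$ be the event that all the minimizers satisfy $|B_{12}+3kC\beta|\le C\beta$. These events are disjoint and are determined by the family in (a).

Under $\mathbf A_k$ one has $\theta_{12}=B_{12}+3kC\beta$. Take $M$ large enough, depending on $C$ and $J$. For large $n$, the above set of matrices then contains, up to row scaling, the ball $|\Theta|\le C\beta$, and is contained in $|\Theta|\le\delta$. So $\hat e\le C\beta$ implies $\mathcal E_k$. By (a),
$$J\,\mathrm P(\hat e\le C\beta)\le\sum_k\mathrm P_{\mathbf A_k}(\mathcal E_k)\le1+o(1).$$
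Since $J$ and $C$ are arbitrary, the result follows. ∎
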